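\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newcommand{\Xp}{\boldsymbol{X}}
\newcommand{\Yp}{\boldsymbol{Y}}
\newcommand{\Zp}{\boldsymbol{Z}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\BBP}{\mathbb{P}}
\newcommand{\BBR}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tod}{\xrightarrow{\;\mathcal{D}\;}}
\newcommand{\qed}{\hfill$\Box$\par\medbreak}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Temporal Causality in Irreducible Finite-State Sources:\\
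A Polynomial-Time Criterion and a Hypothesis Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the hypothesis that a time series $\Xp$ has no temporally causal
influence on $\Yp$ given a confounder $\Zp$, that is, that the causal
conditional directed information rate is zero. The three finite-valued series
are the stationary output of an arbitrary irreducible hidden Markov source with
finitely many states. The rate then has no known closed form, and the usual
likelihood ratio test may reject at every fixed memory length even though the
rate is zero. We show that its vanishing is nevertheless a finite algebraic
condition. The rate is zero if and only if some initial distribution on the $s$
hidden states makes the causal conditional directed information over $s^2$ steps
zero, and the order $s^2$ is optimal. It is also zero if and only if an explicit
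index $R\geq 0$, obtained from one linear system and one leading eigenvector, is
zero. For rational transition probabilities this gives an exact polynomial-time
decision procedure. The index can be estimated from word frequencies without
knowledge of the hidden model or its size, and the estimator has a weighted
$\chi^2$ limit under the null. The resulting test is consistent, and its pointwise
asymptotic level is the nominal one, or zero if that limit is degenerate. Along
analytic one-parameter families of strictly positive Markov or hidden Markov
models, $R$ and the rate vanish to the same order. If such a family has constant
Hankel rank and its rate grows quadratically, the test detects rates of the
optimal order $1/n$ from $n$ samples.
\end{abstract}

\section{Introduction}

\subsection{Information, memory and causality}

Let $\Xp=\{X_n\}$, $\Yp=\{Y_n\}$ and $\Zp=\{Z_n\}$ be finite-valued processes, and
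put $V_n=(X_n,Y_n,Z_n)$ and $W_n=(Y_n,Z_n)$. Kramer's {\em causal conditional
directed information} (CCDI)~\cite{kramer} is
\begin{equation}
I(X_1^n\to Y_1^n\|Z_1^n)=\sum_{i=1}^n I(Y_i;X_1^i\,|\,W_1^{i-1},Z_i),
\label{eq:ccdi}
\end{equation}
where $X_i^j=(X_i,\ldots,X_j)$. If $\{V_n\}$ is stationary, the summands are
$I_0,\ldots,I_{n-1}$, with
$$I_k=I(Y_0;X_{-k}^0\,|\,W_{-k}^{-1},Z_0),$$
and they converge to the {\em CCDI rate},
\begin{equation}
I_\infty=I(\Xp\to\Yp\|\Zp)
=H(Y_0|W_{-\infty}^{-1},Z_0)-H(Y_0|V_{-\infty}^{-1},X_0,Z_0).
\label{eq:rate}
\end{equation}
Thus $I_\infty=0$ says that the history of $\Xp$ is of no help in predicting $\Yp$
once the complete histories of $\Yp$ and $\Zp$ are known. This is Granger's notion
of non-causality~\cite{granger}, with the present values of $\Xp$ and $\Zp$
included. When $I_\infty>0$ we say that $\Xp$ has a {\em temporally causal
influence} on $\Yp$ given $\Zp$. The survey~\cite{tsur} describes the many uses
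of this functional.

Theocharous, Gregoriou, Sapountzis and Kontoyiannis~\cite{tgsk},
extending~\cite{ks}, obtained a $\chi^2$ likelihood ratio test of the hypothesis
$I_\infty=0$ and applied it to neural spike trains. They assume that $\{V_n\}$ is a
Markov chain of known order $k$ with positive transitions, and that $\{W_n\}$ is a
Markov chain of the same order. Then $I_\infty=I_k$, and the null hypothesis is a
conditional independence statement about one finite table.

These assumptions are usually destroyed by partial observation. The data
in~\cite{tgsk} concern two or three neurons at a time, out of a large network. Even
if the network is a Markov chain, the recorded part is in general only a hidden
Markov process, and two difficulties arise.

The first is that no finite window describes the null. There are simple sources
with $I_\infty=0$ and $I_k>0$ for every $k$ (Section~\ref{s:examples}). The
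second is that it is not clear how to check the null {\em even when the model is
known exactly}. Each term in~(\ref{eq:rate}) is an integral against a Blackwell
measure~\cite{blackwell}, for which no closed form is known in general. Numerical
approximation can confirm that the two terms differ, but not that they are equal.

\subsection{Temporal causality with hidden states}

We resolve both difficulties for the stationary output of every irreducible
finite-state source. The transition probabilities may contain zeros, the hidden
chain may be periodic, and its parameters need not be identifiable.

\medskip
\noindent
{\bf A finite criterion. }
In Section~\ref{s:criterion} we attach to each source a number $R\geq0$, its
{\em causality index}. It is computed by solving one linear system and finding
the leading eigenvector of one matrix, both of size polynomial in the number $s$
of hidden states. Our main result, Theorem~\ref{thm:main}, is that
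$$I_\infty=0
\iff R=0
\iff
\begin{array}{c}
\mbox{for some distribution of the initial state,}\\
\mbox{the CCDI over $s^2$ steps is zero.}
\end{array}$$
For a source with rational transition probabilities, it follows that the
presence of temporally causal influence can be decided exactly in polynomial
time (Corollary~\ref{cor:poly}). To our knowledge, no decision procedure was
previously available. The horizon $s^2$ is of the right order, since an influence
can be invisible to all $I_k$ with $k<(s^2-1)/4$ (Proposition~\ref{prop:lag}).

The idea is as follows. The rate is zero when the future, given the entire past,
satisfies a family of quadratic equations. We show that if these equations have
any nonzero solution at all, then they are solved by the prediction made from one
particular limiting past. As a result, the natural weights $p(w)$ on long pasts
$w$ can be replaced by the weights $p(w)^4$ without affecting whether the average
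violation is zero. With the new weights, the average becomes a finite-dimensional
eigenvalue problem.

The index also reflects the size of a weak influence. Along analytic families of
strictly positive Markov or hidden Markov models, $R$ and $I_\infty$ vanish to the
same order (Theorem~\ref{thm:order}).

\medskip
\noindent
{\bf Estimation and testing. }
The index is locally an analytic function of finitely many word probabilities, and
the relevant words can be found from the data. In Section~\ref{s:estimation} we
show that the plug-in estimator $\hat R_n$ obeys a dichotomy like the one found
in~\cite{ks,tgsk} for Markov chains. Its error is asymptotically normal on the
scale $1/\sqrt n$ when $I_\infty>0$, while $n\hat R_n$ has a weighted $\chi^2$ limit
when $I_\infty=0$; either limit may be degenerate.

Section~\ref{s:test} turns this into a consistent test with pointwise asymptotic
level at most $\alpha$, and exactly $\alpha$ when the null limit is nondegenerate. It
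requires no memory length, no bound on the number of states and no likelihood
maximization. In the positive analytic families above, provided that the Hankel
rank is constant and the rate grows quadratically, it detects rates of order $1/n$,
which is optimal. Section~\ref{s:examples} contains examples, and the proofs are
collected in the Appendix.

\medskip
\noindent
{\bf Directed information beyond Markov chains. }
Jiao et al.~\cite{jiao} constructed universal estimators of the directed
information rate. Schamberg and Coleman~\cite{sc} showed that the Markov
assumption on the marginal process is very restrictive. They bounded the rate from
below by a ``partial'' directed information, in the spirit of Birch~\cite{birch},
and we use a version of their bound in~(\ref{eq:partial}). Han and
Marcus~\cite{hm} proved analyticity of hidden Markov entropy rates under positivity
conditions. More recently, Santana and Ferreira~\cite{sf} studied the concentration
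of the plug-in transfer entropy for chains with unbounded memory, and Shi and
Shah~\cite{shishah} developed regression-based conditional independence tests for
time series. These works concern estimation, approximation or regression, rather
than an exact description of the hidden Markov sources with zero rate.

\medskip
\noindent
{\bf Granger causality in state-space models. }
For linear Gaussian models the corresponding theory is well developed.
Non-causality has a structural description~\cite{caines}, and Granger causality can
be computed from state-space parameters by solving Riccati
equations~\cite{bs,solo}. For autoregressions, estimators of this type have
generalized $\chi^2$ null distributions~\cite{gb}. Parameter restrictions for
non-causality in Markov-switching autoregressions appear in~\cite{dww}. Our
criterion is a finite-alphabet counterpart of~\cite{bs,solo}, although it computes
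a functional with the same zeros as the rate, and not the rate itself.

\medskip
\noindent
{\bf Matrix products. }
Several of our tools are classical. Minimal linear representations, and the
dimension argument in Lemma~\ref{lem:horizon}, come from automata
theory~\cite{schutz,cp,tzeng}; estimating such representations from word
frequencies is the basis of spectral learning~\cite{hkz}. Sums of even powers of
norms of matrix products reduce to eigenvalue problems~\cite{protasov}. The proof
of Proposition~\ref{prop:pf} adapts the use of irreducibility in~\cite{feng}, and
that of rank-one limits in~\cite{glp} and in the theory of quantum
trajectories~\cite{bfpp}. There these properties are hypotheses. Here both hold
automatically, once the representation is minimal.

\section{Temporal causality in finite-state sources}

\subsection{Basic definitions}

Let $A,B,C$ be the finite alphabets of $\Xp,\Yp,\Zp$, and let
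$\cV=A\times B\times C$, with $|\cV|\geq2$. A {\em source} with $s$ states is a
family of nonnegative $s\times s$ matrices $(T_v)_{v\in\cV}$ whose sum $T$ is
stochastic and irreducible. When the hidden state is $S_{n-1}=i$, the source emits
$V_n=v$ and moves to $S_n=j$ with probability $T_v(i,j)$. Unless stated otherwise,
it is run under its stationary distribution $\pi$. We write $D_n(\eta)$ for the
CCDI in~(\ref{eq:ccdi}) when $S_0$ has distribution $\eta$.

For a word $u=v_1\cdots v_n$ of length $|u|=n$, put $T_u=T_{v_1}\cdots T_{v_n}$, and
similarly for other families of matrices. The stationary probability of $u$ is
$p(u)=\pi T_u\one$. Two letters, words or sequences are {\em equivalent}, written
$u\sim u'$, if they have the same length and the same $Y$- and $Z$-components.

The {\em rank} $d\leq s$ of the source is the rank of the infinite Hankel matrix
$(p(uw))_{u,w}$. Choose words $u_1,\ldots,u_d$ and $w_1,\ldots,w_d$, with $u_1$ and
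$w_1$ empty, such that $\sH=(p(u_iw_j))_{i,j}$ is invertible, and set
\begin{equation}
a=(1,0,\ldots,0),\qquad
M_v=\big(p(u_ivw_j)\big)_{i,j}\,\sH^{-1},\qquad
b=\sH a^\top.
\label{eq:rep}
\end{equation}
It is standard~\cite{schutz,cp} that $p(u)=aM_ub$ for all $u$, and that this
representation is {\em minimal}: the rows $aM_{u_i}$ form a basis of $\BBR^d$, and
so do the columns $M_{w_j}b$. The matrices $M_v$ may have negative entries.

\subsection{The zeros of the CCDI rate}
\label{s:criterion}

Let $P$ be a real function on words. For a nonempty word $u$, let $P^\circ(u)$ be
the sum of $P$ over the $|B|$ words obtained from $u$ by varying its last
$Y$-symbol. For $u\sim u'$ define the {\em defect}
$$q_{u,u'}(P)=P(u)P^\circ(u')-P^\circ(u)P(u').$$
If $P$ is the law of a process, then $P(u)/P^\circ(u)$ is the conditional
probability of the last $Y$-symbol of $u$ given the rest of $u$. So the $n$th term
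of~(\ref{eq:ccdi}) is zero exactly when all the defects of length $n$ are zero.

For a row vector $\mu\in\BBR^d$, put $P_\mu(u)=\mu M_ub$ and
\begin{equation}
F(\mu)=\sum_{n\geq1}2^{-n}\sum_{u\sim u',\;|u|=n}q_{u,u'}(P_\mu)^2.
\label{eq:F}
\end{equation}
This is a quartic form, that is, a homogeneous polynomial of degree four in $\mu$.
To compute it, let $M^\circ_{(x,y,z)}=\sum_{y'}M_{(x,y',z)}$ and
$\varphi_{v,v'}=M_vb\otimes M^\circ_{v'}b-M^\circ_vb\otimes M_{v'}b$, so that
\begin{equation}
q_{uv,u'v'}(P_\mu)=(\mu M_u\otimes\mu M_{u'})\,\varphi_{v,v'}.
\label{eq:linear}
\end{equation}
Summing the geometric series gives $F(\mu)=(\mu\otimes\mu)\Gamma(\mu\otimes\mu)^\top$,
where $\Gamma$ solves
\begin{equation}
2\Gamma-\cK\Gamma=\sum_{v\sim v'}\varphi_{v,v'}\varphi_{v,v'}^\top,
\qquad
\cK\Gamma:=\sum_{v\sim v'}(M_v\otimes M_{v'})\Gamma(M_v\otimes M_{v'})^\top.
\label{eq:stein}
\end{equation}
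Finally, let $G_0(\mu)=(\mu b)^4$, and define a linear map on the
$\binom{d+3}{4}$-dimensional space of real quartic forms by
$$(\cL G)(\mu)=\sum_{v\in\cV}G(\mu M_v).$$

\begin{proposition}[Leading eigenvalue]
\label{prop:pf}
For every source:
\begin{enumerate}
\item[$(i)$] The spectral radius of $\cK$ is at most one. Hence~$(\ref{eq:F})$
converges and~$(\ref{eq:stein})$ has a unique solution.
\item[$(ii)$] The spectral radius $\lambda$ of $\cL$ lies in $(0,1]$ and is an
algebraically simple eigenvalue.
\item[$(iii)$] There is a unique linear functional $\nu$ with $\nu\cL=\lambda\nu$
and $\nu(G_0)=1$. There is also a quartic form $h$, strictly positive away from the
origin, such that, for every $G$,
\begin{equation}
\frac1N\sum_{n=0}^{N-1}\lambda^{-n}\cL^nG\to\nu(G)\,h,\quad\mbox{as }N\to\infty.
\label{eq:cesaro}
\end{equation}
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:pf}. We define the {\em causality index} of the
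source as
$$R=\nu(F).$$
To interpret it, let $\mu_w=aM_w/p(w)$, so that $P_{\mu_w}$ is the law of the future
given that the word $w$ has just been observed. Evaluating~(\ref{eq:cesaro}) at $a$
gives
$$R=\lim_{N\to\infty}
\frac{\sum_{|w|<N}\lambda^{-|w|}\,p(w)^4\,F(\mu_w)}
{\sum_{|w|<N}\lambda^{-|w|}\,p(w)^4},$$
with sums over words of positive probability. So $R$ is a nonnegative average of
squared defects, and it depends only on the law of the observed process.

\begin{theorem}[Criterion for non-causality]
\label{thm:main}
For every source with $s$ states, the following are equivalent:
\begin{enumerate}
\item[$(a)$] $I(\Xp\to\Yp\|\Zp)=0$.
\item[$(b)$] There is an initial distribution $\eta$ with $D_n(\eta)=0$ for all $n$.
\item[$(c)$] There is an initial distribution $\eta$ with $D_{s^2}(\eta)=0$.
\item[$(d)$] $R=0$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}. In general, neither
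$\pi$ nor any point mass can serve as $\eta$; see Section~\ref{s:examples}. So
condition~$(c)$ asks for a solution of a system of quadratic equations in $s$
unknowns, which is not by itself an efficient criterion. Condition~$(d)$ removes
the search.

\begin{corollary}[Polynomial-time decision]
\label{cor:poly}
Given a source $(T_v)_{v\in\cV}$ with rational entries written in binary, it can be
decided in deterministic polynomial time whether $I(\Xp\to\Yp\|\Zp)=0$.
\end{corollary}

The proof is in Appendix~\ref{app:poly}. Any three groups of coordinates of an
irreducible finite Markov chain form a source, and delaying a coordinate produces
another source. So these results cover every sub-network of a Markov network, as
well as the convention in which $X_0$ is excluded from~(\ref{eq:rate}).

Next we compare the sizes of $R$ and $I_\infty$. Call a family of sources
$(T_v(\tau))$, indexed by $\tau$ near zero, {\em regular} if:
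\begin{itemize}
\item its entries are analytic in $\tau$, with a zero pattern that does not depend
on $\tau$; and
\item the conditional probabilities
$g_\tau(v|\omega)=\BBP_\tau(V_1=v|V_{-\infty}^0=\omega)$ have a strictly positive
version, which extends to complex $\tau$ near zero as a function continuous in
$(\tau,\omega)$ and holomorphic in $\tau$.
\end{itemize}
Analytic families of $k$th order Markov chains with positive transitions are
clearly regular. So are analytic families in which all entries of all the $T_v$ are
positive. Indeed, $\{(S_n,V_n)\}$ is then a positive chain, and
by~\cite[Section~4]{hm} the conditional probabilities given finite pasts converge
uniformly on a fixed complex neighborhood of the parameter.

\begin{theorem}[Comparison with the rate]
\label{thm:order}
For every regular family there are constants $c_1,c_2>0$ such that, for all
sufficiently small $|\tau|$,
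$$c_1I_\infty(\tau)\leq R(\tau)\leq c_2I_\infty(\tau).$$
\end{theorem}

The proof, in Appendix~\ref{app:order}, shows that either both functions vanish
identically near zero, or both are of exact order $\tau^{2j}$ for the same integer
$j\geq0$.

\subsection{Estimation of the index}
\label{s:estimation}

Suppose that only $V_1^n$ is observed. Let $K_n=\lfloor\log n/\log|\cV|\rfloor$ and
$N=n-2K_n$. For $|u|\leq2K_n+1$, let $\hat p(u)$ be the proportion of the positions
$1,\ldots,N$ at which an occurrence of $u$ begins.

The words in~(\ref{eq:rep}) are selected as follows. Fix an enumeration of all
pairs of words, and start with $u_1$ and $w_1$ empty. Given $m$ pairs, let
$(u_{m+1},w_{m+1})$ be the first pair of words of lengths at most $K_n$ for which
\begin{equation}
\Big|\det\big(\hat p(u_iw_j)\big)_{i,j\leq m+1}\Big|>n^{-1/3},
\label{eq:select}
\end{equation}
and stop when there is no such pair.

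Let $\bp$ be the vector of probabilities of the nonempty words $u_iw_j$ and
$u_ivw_j$, and $\hat\bp$ its empirical version. Let $r$ be the function that takes
such a vector, forms the matrices~(\ref{eq:rep}), and returns $\nu(F)$. It is
defined whenever $\sH$ is invertible, $\cK$ has spectral radius less than two, and the
spectral radius of $\cL$ is a simple eigenvalue whose left eigenvector does not
vanish at $G_0$. The {\em plug-in estimator} is
$$\hat R_n=r(\hat\bp),$$
with $\hat R_n=0$ if this is undefined. The estimated matrices need not describe a
probability law. This causes no difficulty, because $r$ is nonnegative and analytic
wherever it is defined.

In the next statement, $\bp$ and $r$ refer to the words selected by the population
version of~(\ref{eq:select}), which uses $p$, threshold zero and no length limit.
The matrix $\Sigma$ is the asymptotic covariance of $\sqrt n(\hat\bp-\bp)$. It is an
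explicit rational function of $\bp$, given in~(\ref{eq:cov}).

\begin{theorem}[Limit laws]
\label{thm:limit}
For every source, the selected words coincide with their population versions with
probability tending to one, and the number of pairs is then the rank $d$. Moreover:
\begin{enumerate}
\item[$(i)$] If $I_\infty>0$, then $R>0$ and
$\sqrt n(\hat R_n-R)\tod N(0,\sigma^2)$, where
$\sigma^2=\nabla r(\bp)^\top\Sigma\,\nabla r(\bp)\geq0$.
\item[$(ii)$] If $I_\infty=0$, then $Q=\frac12\nabla^2r(\bp)$ is positive
semidefinite and
$$n\hat R_n\tod\xi^\top Q\,\xi,\qquad\xi\sim N(0,\Sigma).$$
\end{enumerate}
\end{theorem}

The limit in~$(ii)$ is a combination of independent $\chi^2(1)$ variables, weighted
by the eigenvalues of $Q\Sigma$. We call the null source {\em nondegenerate} if
${\rm tr}(Q\Sigma)>0$. The proof is in Appendix~\ref{app:limit}.

\subsection{Testing for temporally causal influence}
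\label{s:test}

Evaluate $\frac12\nabla^2r$ and the formula~(\ref{eq:cov}) at $\hat\bp$, and replace
any negative eigenvalues of these two symmetric matrices by zero. Call the results
$\hat Q$ and $\hat\Sigma$. Given $\alpha\in(0,1)$, let $\hat c_\alpha$ be the
$(1-\alpha)$-quantile of $\xi^\top\hat Q\xi$ for $\xi\sim N(0,\hat\Sigma)$. The test
rejects the null hypothesis $I_\infty=0$ when these quantities are defined and
\begin{equation}
n\hat R_n>\hat c_\alpha+n^{-1/4}.
\label{eq:test}
\end{equation}
The last term is needed only for degenerate sources.

\begin{theorem}[Level and power]
\label{thm:test}
$\;$
\begin{enumerate}
\item[$(i)$] For every source with $I_\infty=0$, the rejection probability
of~$(\ref{eq:test})$ tends to $\alpha$ if the source is nondegenerate, and to zero
otherwise. For every source with $I_\infty>0$, it tends to one.
\item[$(ii)$] Consider a regular family of constant rank with $I_\infty(0)=0$, and
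let $V_1^n$ be drawn from the source with parameter $\tau=t/\sqrt n$. The rejection
probability has a limit $\beta(t)$. If $I_\infty(\tau)=o(\tau^2)$, then
$\beta(t)=\beta(0)\leq\alpha$ for all $t$. Otherwise $I_\infty(\tau)$ is of exact
order $\tau^2$, the null source is nondegenerate, and
$$\beta(0)=\alpha,\qquad\beta(t)\to1\quad\mbox{as }|t|\to\infty.$$
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:test} is proved in Appendix~\ref{app:test}. In the last case the
test detects CCDI rates that are a large multiple of $1/n$. No test can detect
rates $o(1/n)$ in such a family, since the relative entropy between the laws of
$V_1^n$ under $\tau$ and under $0$ is $O(n\tau^2)$. The rank is automatically constant
near zero if the rank of the null source equals its number of states.

\section{Examples}
\label{s:examples}

\noindent
{\bf A. Independent samples. }
If the $V_n$ are independent, then $d=1$ and $M_v=p(v)$, so
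$$R=\frac{\sum_{x,x',y,z}\big[p(x,y,z)p(x',z)-p(x,z)p(x',y,z)\big]^2}
{2-\sum_{v\sim v'}p(v)^2p(v')^2},$$
where $p(x,z)$ is the marginal of $(X_0,Z_0)$. This is zero exactly when $X_0$ and
$Y_0$ are conditionally independent given $Z_0$.

\medskip
\noindent
{\bf B. An echo that misleads every fixed window. }
Let $\Yp$ be a stationary binary renewal process whose inter-spike distribution is a
mixture of two geometric distributions with different parameters in $(0,1)$. Let
$X_n=Y_{n-1}$ and let $\Zp$ be constant. This is a source, whose state records the
last output and the current mixture component. Clearly $I_\infty=0$. But the hazard
rate of the mixture is strictly decreasing, so
$$I_k=I(Y_0;Y_{-k-1}|Y_{-k}^{-1})>0,\quad\mbox{for all }k\geq0.$$
This source lies outside the assumptions of~\cite{ks,tgsk}, and their statistic
grows linearly in $n$ for every fixed $k$. The test~(\ref{eq:test}) keeps its
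asymptotic level.

\medskip
\noindent
{\bf C. The choice of initial distribution. }
Let $\{X_n\}$ and $\{S_n\}$ be independent sequences of independent fair bits, let
$Y_n=X_n+S_{n-1}\pmod2$, and let $\Zp$ be constant. This simplifies a model simulated
in~\cite{tgsk}. Here $I_\infty=0$, but $D_1(\eta)=\log2$ for each point mass $\eta$.
Now run this source and source~B independently, and pair their outputs. The rate is
still zero. The CCDI is additive under product initial distributions, so
condition~$(b)$ of Theorem~\ref{thm:main} fails for $\pi$ and for every point mass.

\medskip
\noindent
{\bf D. An influence that appears late. }
In the last example, $\Yp$ repeats the bit sent by $\Xp$ at the previous cue, and the
timing of the cues $\Zp$ nearly always reveals that bit. The details are in
Appendix~\ref{app:lag}.

\begin{proposition}[Longest lag]
\label{prop:lag}
If a source of rank $d$ has $I_\infty>0$, then $I_k>0$ for some $k<d^2\leq s^2$.
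For every odd $s\geq5$, there is a source with $s$ states and binary alphabets
such that $I_\infty>0$, but $I_k=0$ for all $k<(s^2-1)/4$.
\end{proposition}

In particular, for these $s$, the horizon in Theorem~\ref{thm:main}~$(c)$ cannot be
reduced to $(s^2-1)/4$.

\medskip
\noindent
{\bf Concluding remarks. }
The criterion of Theorem~\ref{thm:main} is exact, but the statistical results are
asymptotic and are not uniform over sources. A source that is close to one of lower
rank may need a long sample before~(\ref{eq:select}) finds the right words, and
Theorem~\ref{thm:test}~$(ii)$ says nothing about local perturbations that raise the
rank. The order $1/n$ is optimal, but we make no such claim for the constant, and
we have not studied the test numerically.

\appendix
\section{Appendix}

Throughout, $c,c',c''$ denote positive constants that may change from line to line.
We write $|\mu|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and
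$M=\sum_vM_v$. An {\em invariant cone} is a set of row vectors that is closed under
multiplication by real scalars and under the maps $\mu\mapsto\mu M_v$. It need not
be convex.

\subsection{Proof of Proposition~\ref{prop:pf}}
\label{app:pf}

We begin with the properties of the minimal representation on which everything
else rests.

\begin{lemma}
\label{lem:min}
For every source:
\begin{enumerate}
\item[$(i)$] $c\,p(u)\leq\|M_u\|\leq c'p(u)$ for all words $u$.
\item[$(ii)$] The Ces\`aro averages of $M^n$ converge to $ba$, and the matrices
$M_u$ span all $d\times d$ matrices.
\item[$(iii)$] There are words $u^{(1)},u^{(2)},\ldots$ of positive probability such
that $M_{u^{(m)}}/p(u^{(m)})$ converges to a matrix $E$ of rank one.
\item[$(iv)$] The vector $e=aE$ satisfies $eb=1$, and $P_e$ is the law of the output
for some initial distribution $\eta$.
\item[$(v)$] Every closed invariant cone that contains a nonzero vector contains $e$.
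\end{enumerate}
\end{lemma}

\noindent
{\sc Proof. }
In the bases $aM_{u_i}$ and $M_{w_j}b$, the matrix $M_u$ has entries $p(u_iuw_j)$.
These lie in $[0,p(u)]$ by stationarity. Together with $p(u)=aM_ub$, this
proves~$(i)$.

Since $T$ is irreducible, the Ces\`aro averages of $T^n$ converge to $\one\pi$. So
those of $aM_uM^nM_wb=\pi T_uT^nT_w\one$ converge to $p(u)p(w)=aM_u(ba)M_wb$, and by
minimality those of $M^n$ converge to $ba$. The span of the $M_u$ is a closed
algebra. It therefore contains $ba$, and hence all the matrices
$(M_{w_j}b)(aM_{u_i})$, which form a basis. This proves~$(ii)$.

For~$(iii)$, let $K\geq1$ bound the lengths of the $u_i$ and $w_j$. We have
$$I(V_{1-K}^0;V_{m+1}^{m+K}|V_1^m)
=H(V_{m+1}^{m+K}|V_1^m)-H(V_{m+1}^{m+K}|V_{1-K}^m)\to0,$$
because both entropies tend to $K$ times the entropy rate. So we can choose words
$u^{(m)}$ of positive probability such that, given $V_1^m=u^{(m)}$, the mutual
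information between the two outer blocks tends to zero. Along a subsequence, their
conditional joint law converges, necessarily to a product law. Now
$p(u_iu^{(m)}w_j)/p(u^{(m)})$ is the conditional probability that the left block
ends with $u_i$ and the right block begins with $w_j$. Its limit is therefore a
function of $i$ times a function of $j$. Hence $M_{u^{(m)}}/p(u^{(m)})$ converges to
a matrix $E$ of rank at most one. Since $aEb=1$, the rank is one.

For~$(iv)$, take $\eta$ to be a subsequential limit of the probability vectors
$\pi T_{u^{(m)}}/p(u^{(m)})$. Then $\eta T_w\one=\lim p(u^{(m)}w)/p(u^{(m)})=eM_wb$ for
every $w$.

Finally, let $\mu\neq0$ belong to a closed invariant cone. By~$(ii)$, there is a word
$u$ with $\mu M_uE\neq0$. This vector is the limit of $\mu M_uM_{u^{(m)}}/p(u^{(m)})$,
so it belongs to the cone. As $E$ has rank one, it is a nonzero multiple of $e$.
\qed

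\noindent
{\sc Proof of Proposition~\ref{prop:pf}. }
By Lemma~\ref{lem:min}~$(i)$,
$\|\cK^n\Gamma\|\leq c\big(\sum_{|u|=n}p(u)^2\big)^2\|\Gamma\|\leq c\|\Gamma\|$.
This proves~$(i)$.

Let $\sigma_n=\sum_{|u|=n}\|M_u\|^4$. This sequence is submultiplicative, so
$\lambda:=\lim\sigma_n^{1/n}$ exists and $\sigma_n\geq\lambda^n$. Since
$|\cV|^{-3n}\leq\sum_{|u|=n}p(u)^4\leq1$, Lemma~\ref{lem:min}~$(i)$ gives
$0<\lambda\leq1$. We will see that $\lambda$ is the spectral radius of $\cL$.

{\em A positive eigenform.} Choose $K$ so that the $M_u$ with $|u|\leq K$ span all
matrices. By compactness and homogeneity,
$$\sum_{|u|\leq K}|\mu M_uU|^4\geq c\,|\mu|^4\|U\|^4,$$
for all vectors $\mu$ and matrices $U$. For $t\in(\lambda,2]$, define
$$h_t(\mu)=\sum_wt^{-|w|}|\mu M_w|^4,\qquad\zeta(t)=\sum_{n\geq0}t^{-n}\sigma_n.$$
Clearly $h_t(\mu)\leq\zeta(t)|\mu|^4$. Taking $U=M_w$ above and summing over $w$,
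$$c\,\zeta(t)|\mu|^4\leq\sum_w t^{-|w|}\sum_{|u|\leq K}|\mu M_{uw}|^4
\leq(K+1)2^Kh_t(\mu).$$
Also $\cL h_t(\mu)=t\,(h_t(\mu)-|\mu|^4)$, and $\zeta(t)\to\infty$ as
$t\downarrow\lambda$. So any subsequential limit $h$ of $h_t/\zeta(t)$ satisfies
$\cL h=\lambda h$ and $h(\mu)\geq c'|\mu|^4$.

Every quartic form $G$ satisfies $|G|\leq c\,h$ for some $c$, and then
$|\cL^nG|\leq c\lambda^nh$. Thus the powers of $\lambda^{-1}\cL$ are bounded. It
follows that $\lambda$ is the spectral radius, and that its algebraic and geometric
multiplicities agree.

{\em Simplicity.} Suppose $\cL G=\lambda G$, and let $\kappa$ be the minimum of $G/h$
on the unit sphere. The form $\tilde G=G-\kappa h$ is nonnegative and has a nonzero
zero. Its zero set is a closed invariant cone, because
$\sum_v\tilde G(\mu M_v)=\lambda\tilde G(\mu)$. By Lemma~\ref{lem:min}~$(v)$,
$G(e)/h(e)=\kappa$. The same argument applied to $-G$ shows that $G(e)/h(e)$ is also
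the maximum of $G/h$. So $G$ is a multiple of $h$, which proves~$(ii)$.

{\em The functional $\nu$.} By the mean ergodic theorem for power-bounded matrices,
(\ref{eq:cesaro}) holds for a left eigenfunctional $\nu$ with $\nu(h)=1$. It is
nonnegative on nonnegative forms. For $K$ large, the form
$\sum_{n\leq K}\cL^nG_0(\mu)=\sum_{|u|\leq K}(\mu M_ub)^4$ is at least $c\,h(\mu)$, by
minimality. Applying $\nu$ gives $\nu(G_0)>0$. Rescaling $\nu$ and $h$ by reciprocal
constants proves~$(iii)$.
\qed

Evaluating~(\ref{eq:cesaro}) at a nonzero point of an invariant cone gives a
consequence that will be used twice:
\begin{equation}
\mbox{if $G\geq0$ on an invariant cone containing a nonzero vector, then }
\nu(G)\geq0.
\label{eq:positive}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{lemma}
\label{lem:horizon}
Let $P(u)=\mu N_ub'$, where the $N_v$ are arbitrary real $m\times m$ matrices and
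$\mu\neq0$. If all the defects of $P$ of length at most $m^2$ vanish, then all its
defects vanish.
\end{lemma}

\noindent
{\sc Proof. }
Let $\cE_j\subset\BBR^{m^2}$ be the span of the vectors $\mu N_u\otimes\mu N_{u'}$ with
$u\sim u'$ and $|u|\leq j$. Then $\dim\cE_0=1$ and
$\cE_{j+1}=\cE_0+\sum_{v\sim v'}\cE_j(N_v\otimes N_{v'})$. So the sequence increases
strictly until it becomes constant, which happens by $j=m^2-1$. Define
$\varphi_{v,v'}$ from $(N_v)$ and $b'$ as before. By~(\ref{eq:linear}), the hypothesis
says that these vectors annihilate $\cE_{m^2-1}$. They therefore annihilate every
$\cE_j$.
\qed

\noindent
{\sc Proof of Theorem~\ref{thm:main}. }
The equivalence of~$(b)$ and~$(c)$ is Lemma~\ref{lem:horizon} with
$P(u)=\eta T_u\one$.

$(a)\Rightarrow(d)$. Write $\omega=V_{-\infty}^0$. By martingale convergence and
minimality, the vectors $\mu_w$ with $w=V_{-m}^0$ converge almost surely, as
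$m\to\infty$, to a vector $\mu(\omega)$ such that, for all $u$,
\begin{equation}
\mu(\omega)M_ub=\BBP(V_1^{|u|}=u\,|\,\omega).
\label{eq:predict}
\end{equation}
In particular $\mu(\omega)b=1$. Since conditioning reduces entropy, stationarity
and~(\ref{eq:rate}) give, for every $n$,
\begin{align}
I(Y_n;X_1^n|V_{-\infty}^0,W_1^{n-1},Z_n)
&=H(Y_n|V_{-\infty}^0,W_1^{n-1},Z_n)-H(Y_n|V_{-\infty}^{n-1},X_n,Z_n)\nonumber\\
&\leq I_\infty.
\label{eq:partial}
\end{align}
So if $I_\infty=0$, then almost surely all the defects of $P_{\mu(\omega)}$ vanish,
and the set $\mathcal{N}=\{\mu:F(\mu)=0\}$ contains a nonzero vector. This set is
always a closed invariant cone, because
$$q_{u,u'}(P_{\mu M_v})=q_{vu,vu'}(P_\mu).$$
Applying~(\ref{eq:positive}) to $F$ and to $-F$ gives $R=0$.

$(d)\Rightarrow(b)$. If $\mathcal{N}=\{0\}$, then $F\geq c\,h$ by compactness, and
$R\geq c\,\nu(h)>0$. So $R=0$ implies that $\mathcal{N}$ contains a nonzero vector.
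By Lemma~\ref{lem:min}~$(v)$ it contains $e$. The distribution $\eta$ of
Lemma~\ref{lem:min}~$(iv)$ then satisfies~$(b)$.

$(b)\Rightarrow(a)$. Let $U$ be any finite-valued random variable. Adding $U$ to the
conditioning in every term of~(\ref{eq:ccdi}) changes the sum by
$$\sum_{i=1}^nI(Y_i;U|V_1^{i-1},X_i,Z_i)-\sum_{i=1}^nI(Y_i;U|W_1^{i-1},Z_i).$$
Both sums lie in $[0,H(U)]$ by the chain rule, so the change is at most $H(U)$ in
absolute value. Fix a state $j$, and use irreducibility to choose $m$ with
$\BBP_\eta(S_m=j)>0$. Take $U=(V_1^m,S_m)$, and discard the first $m$ terms and all
values of $S_m$ other than $j$. By the Markov property,
$$0=D_{m+n}(\eta)\geq\BBP_\eta(S_m=j)\,D_n(\delta_j)-H(U),$$
where $\delta_j$ is the point mass at $j$. So $D_n(\delta_j)$ is bounded in $n$ for
each $j$. Taking $U=S_0$ in the stationary process,
$D_n(\pi)\leq\sum_j\pi_jD_n(\delta_j)+\log s$ is also bounded. Hence
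$I_\infty=\lim D_n(\pi)/n=0$.
\qed

\subsection{Proof of Corollary~\ref{cor:poly}}
\label{app:poly}

The standard minimization procedure~\cite{schutz,tzeng} finds suitable words
$u_i,w_j$, of lengths less than $s$, in polynomial time. Then~(\ref{eq:rep}) is a
minimal representation with rational entries of polynomial bit length. The form $F$
is obtained from the rational linear system~(\ref{eq:stein}), which has $d^4$
unknowns. By exact linear algebra we can also compute, in polynomial time, the
characteristic polynomial $\chi$ of $\cL$, and the monic polynomial $\psi$ of least
degree with $\psi(\cL)F=0$. We claim that
$$R\neq0\iff\psi(\lambda)=0.$$
Indeed, $0=\nu(\psi(\cL)F)=\psi(\lambda)R$, which gives one direction. If $R=0$, then
$F$ lies in the invariant subspace $\ker\nu$. There $\cL$ has characteristic
polynomial $\chi(x)/(x-\lambda)$, which does not vanish at $\lambda$ by
Proposition~\ref{prop:pf}~$(ii)$. Since $\psi$ divides it, $\psi(\lambda)\neq0$.

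Now $\lambda$ is the largest real root of $\chi$. The signs of one rational polynomial
at the ordered real roots of another can be computed in polynomial
time~\cite[Chapter~10]{bpr}. The result follows from Theorem~\ref{thm:main}.
\qed

\subsection{Proof of Theorem~\ref{thm:order}}
\label{app:order}

For a left-infinite sequence $\omega v$ ending in $v=(x,y,z)$, let
$$\gamma_\tau(\omega v)=\frac{g_\tau(v|\omega)}{\sum_{y'}g_\tau((x,y',z)|\omega)}.$$
The space of sequences is compact. So, for small real $\tau$, both $g_\tau$ and
$\gamma_\tau$ are bounded below by a positive constant. By Cauchy's formula,
$\gamma_\tau=\sum_j\gamma^{(j)}\tau^j$, with continuous coefficients and uniform
remainder bounds. Let $j$ be the least index for which $\gamma^{(j)}$ takes different
values on two equivalent sequences. If there is none, then $I_\infty(\tau)=0$ near
zero, and $R(\tau)=0$ by Theorem~\ref{thm:main}. Otherwise we show that both
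quantities are of exact order $\tau^{2j}$. The constants below do not depend on $\tau$.

Fix a small $\tau$ and a minimal representation of that source. Let $P^\omega$ be the
law of the future generated by $g_\tau$ from the past $\omega$. Define $\mu(\omega)$ by
$\mu(\omega)M_{w_i}b=P^\omega(w_i)$ for $i\leq d$. By~(\ref{eq:predict}),
$P_{\mu(\omega)}=P^\omega$ for almost every $\omega$. The process has full support and
both sides are continuous, so this holds for every $\omega$. It follows that
$\mu(\omega)M_w=P^\omega(w)\mu(\omega w)$. Hence the multiples of the vectors
$\mu(\omega)$ form an invariant cone. Also $G_0(\mu(\omega))=1$, and
\begin{equation}
q_{u,u'}(P^\omega)=P^\omega(u)P^\omega(u')\,
\frac{\gamma_\tau(\omega u)-\gamma_\tau(\omega u')}
{\gamma_\tau(\omega u)\,\gamma_\tau(\omega u')}.
\label{eq:defect}
\end{equation}

{\em Upper bounds.} The values of $\gamma_\tau$ at equivalent sequences differ by at
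most $c|\tau|^j$. By~(\ref{eq:defect}), $F(\mu(\omega))\leq c'\tau^{2j}$ for all
$\omega$. Applying~(\ref{eq:positive}) to $c'\tau^{2j}G_0-F$ gives $R\leq c'\tau^{2j}$.

The rate $I_\infty$ is the minimum of the expected relative entropy between the law
of $Y_0$ given $(V_{-\infty}^{-1},X_0,Z_0)$ and a kernel depending only on
$(W_{-\infty}^{-1},Z_0)$. One such kernel is $\gamma_\tau$ with all $X$-symbols set to
a fixed letter. Bounding relative entropy by $\chi^2$-divergence gives
$I_\infty\leq c'\tau^{2j}$.

{\em Lower bounds.} Take two equivalent sequences on which $\gamma^{(j)}$ differs. By
continuity, we may replace the remote past of one by that of the other. They then
have the form $\omega_0u$ and $\omega_0u'$, with finite words $u\sim u'$. By
continuity again, $\omega_0$ has a finite suffix $w$ such that, for small $\tau$,
\begin{equation}
|\gamma_\tau(\omega wu)-\gamma_\tau(\omega wu')|\geq c|\tau|^j,
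\quad\mbox{for every }\omega.
\label{eq:gap}
\end{equation}
By~(\ref{eq:defect}), $F(\mu(\omega w))\geq c'\tau^{2j}$, and therefore
$$\cL^{|w|}F(\mu(\omega))\geq F(\mu(\omega)M_w)
=P^\omega(w)^4F(\mu(\omega w))\geq c''\tau^{2j}.$$
By~(\ref{eq:positive}), and since $\lambda\leq1$, we get
$R\geq\lambda^{|w|}R=\nu(\cL^{|w|}F)\geq c''\tau^{2j}$.

For the rate, use~(\ref{eq:partial}) with $n=|u|$. The past ends in $w$ with
probability bounded away from zero. Given such a past, the two values of
$(V_1^{n-1},X_n,Z_n)$ specified by $u$ and $u'$ also have probabilities bounded away
from zero, and they share the same $(W_1^{n-1},Z_n)$. By~(\ref{eq:gap}), at least one
of the two resulting laws of $Y_n$ is at total variation distance $c|\tau|^j/2$ or
more from the law of $Y_n$ given $(V_{-\infty}^0,W_1^{n-1},Z_n)$. Pinsker's
inequality gives $I_\infty\geq c'\tau^{2j}$.
\qed

\subsection{Proof of Theorem~\ref{thm:limit}}
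\label{app:limit}

{\em Selection of the words.} Consider the covariance of the indicators of two
occurrences of $u$ at distance $j$. It is at most $p(u)$ in absolute value, and for
$j\geq|u|$ it equals $\pi T_u(T^{j-|u|}-\one\pi)T_u\one$. The partial sums
$$\sum_{j<J}(T^j-\one\pi)=(\Id-T^J)(\Id-T+\one\pi)^{-1}$$
are bounded, and the entries of $\pi T_u$ sum to $p(u)$. Hence
${\rm Var}\,\hat p(u)\leq c(|u|+1)p(u)/N$. Summing over $|u|\leq2K_n+1$ gives
$$\max_u|\hat p(u)-p(u)|=O_P(K_n/\sqrt n)=o_P(n^{-1/3}).$$
A matrix with a nonzero $m\times m$ minor, all of whose borderings by one row and one
column vanish, has rank $m$. So the population procedure stops with exactly $d$
pairs. Determinants of size at most $d+1$ are Lipschitz functions of entries in
$[0,1]$. Therefore, with probability tending to one, all such minors that vanish in
the population fail~(\ref{eq:select}), while the finitely many minors chosen by the
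population procedure pass it. The two procedures then agree. From now on the words
may be regarded as fixed.

{\em The function $r$.} For arbitrary real matrices $M_v$, the map $\cL$ preserves
the set of nonnegative quartic forms. This is a closed, pointed convex cone with
nonempty interior. By the Perron--Frobenius theorem for
cones~\cite[Chapter~1]{bp}, the spectral radius of $\cL$ is an eigenvalue, and it has
a left eigenvector that is nonnegative on that cone. Both $F$ and $G_0$ belong to
the cone, so $r\geq0$ wherever it is defined.

The spectral radius is continuous in the matrices, and a simple eigenvalue and its
eigenvector perturb analytically. So the domain of $r$ is open and $r$ is analytic
on it. By Proposition~\ref{prop:pf}, the domain contains $\bp$, and $r(\bp)=R$.

{\em The central limit theorem.} The vector $N(\hat\bp-\bp)$ is a centered additive
functional of a finite irreducible chain, namely that of blocks of consecutive
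states and outputs. By the Poisson equation, it is the sum of a bounded term and a
martingale with bounded, stationary ergodic increments. Hence
$\sqrt n(\hat\bp-\bp)\tod N(0,\Sigma)$, where $\Sigma$ is the covariance of these
increments. Summing covariances over all lags, in the Ces\`aro sense,
\begin{equation}
\Sigma(u,w)=\sum_{-|w|<j<|u|}\big[p_j(u,w)-p(u)p(w)\big]
+aM_u\Omega M_wb+aM_w\Omega M_ub.
\label{eq:cov}
\end{equation}
Here $\Omega=(\Id-M+ba)^{-1}-ba$, and $p_j(u,w)$ is the probability that $u$ begins
at time $0$ and $w$ at time $j$. The latter is either zero or the probability
$aM_{u'}b$ of the merged word $u'$. To see that the inverse exists, note that $Mb=b$
by minimality. If $\mu(\Id-M+ba)=0$, then $\mu b=0$ and $\mu M=\mu$, so $\mu=\mu ba=0$
by Lemma~\ref{lem:min}~$(ii)$. Thus~(\ref{eq:cov}) is a rational function of $\bp$,
continuous at the true value.

{\em Conclusion.} Part~$(i)$ follows from Theorem~\ref{thm:main} and the delta
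method. If $I_\infty=0$, then $r(\bp)=0$, so $\bp$ is an interior minimum of $r$.
Hence $\nabla r(\bp)=0$, the matrix $Q$ is positive semidefinite, and
\begin{equation}
n\hat R_n=n(\hat\bp-\bp)^\top Q(\hat\bp-\bp)+O_P(n^{-1/2}).
\label{eq:taylor}
\end{equation}
This proves~$(ii)$.
\qed

\subsection{Proof of Theorem~\ref{thm:test}}
\label{app:test}

For every source, $\hat Q$ and $\hat\Sigma$ converge in probability, so
$\hat c_\alpha=O_P(1)$. If $I_\infty>0$, then $n\hat R_n\to\infty$ in probability, and
the test rejects with probability tending to one.

If $I_\infty=0$, the limits of $\hat Q$ and $\hat\Sigma$ are $Q$ and $\Sigma$. In the
nondegenerate case, the distribution function of $\xi^\top Q\xi$ is continuous, and
strictly increasing on $(0,\infty)$. So $\hat c_\alpha$ converges to its
$(1-\alpha)$-quantile $c_\alpha$, and the rejection probability tends to $\alpha$. In
the degenerate case, the martingale part of $NQ^{1/2}(\hat\bp-\bp)$ has zero variance,
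so this vector is bounded. Then~(\ref{eq:taylor}) gives $n\hat R_n=O_P(n^{-1/2})$.
Since $\hat c_\alpha\geq0$, the rejection probability tends to zero. This
proves~$(i)$.

For~$(ii)$, the states and outputs form a finite irreducible chain whose transition
probabilities are smooth in $\tau$ and have fixed support. Such a model is locally
asymptotically normal, so the laws under $\tau_n=t/\sqrt n$ and under $0$ are mutually
contiguous~\cite{billingsley,vdv}. All the convergences in probability established
under $\tau=0$, and the expansion~(\ref{eq:taylor}), therefore hold under $\tau_n$.
The solution of the Poisson equation is continuous in $\tau$, so the martingale
central limit theorem gives $\sqrt n(\hat\bp-\bp(\tau_n))\tod N(0,\Sigma)$ under
$\tau_n$. Writing $\dot\bp$ for the derivative of $\bp(\tau)$ at zero, we obtain
\begin{equation}
n\hat R_n\tod(\xi+t\dot\bp)^\top Q(\xi+t\dot\bp).
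\label{eq:local}
\end{equation}

Since the rank is constant, the words chosen at $\tau=0$ give a minimal
representation for all small $\tau$. Hence $r(\bp(\tau))=R(\tau)$, and
$$\dot\bp^\top Q\dot\bp=\lim_{\tau\to0}R(\tau)/\tau^2.$$
By Theorem~\ref{thm:order}, this limit is zero if $I_\infty(\tau)=o(\tau^2)$.
Otherwise it is positive, and $I_\infty(\tau)$ is of exact order $\tau^2$.

In the first case $Q\dot\bp=0$, so the limit in~(\ref{eq:local}) does not depend on
$t$. This gives $\beta(t)=\alpha$ for a nondegenerate null source. For a degenerate
one, $\beta(t)=0$ by contiguity.

In the second case, the limit in~(\ref{eq:local}) tends to infinity in probability
as $|t|\to\infty$. The null source cannot be degenerate, since contiguity would then
force $n\hat R_n\to0$ in probability for every $t$. So the limit has a continuous
distribution, and
$\beta(t)=\BBP\big((\xi+t\dot\bp)^\top Q(\xi+t\dot\bp)>c_\alpha\big)$. This equals
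$\alpha$ at $t=0$ and tends to one as $|t|\to\infty$.
\qed

\subsection{Proof of Proposition~\ref{prop:lag}}
\label{app:lag}

If $I_k=0$ for all $k<d^2$, then the defects of $p=P_a$ of length at most $d^2$
vanish. By Lemma~\ref{lem:horizon} they all vanish, so $I_\infty=0$.

For the example, write $s=2m+1$. The states are the pairs $(\epsilon,i)$, with
$\epsilon\in\{0,1\}$ and $0\leq i<m+\epsilon$. From $(\epsilon,i)$ with
$i<m+\epsilon-1$, the source moves to $(\epsilon,i+1)$ and emits $(0,0,0)$. From
$(\epsilon,m+\epsilon-1)$, with probability $1/2$ it moves to $(\epsilon,0)$ and emits
$(0,0,0)$. Otherwise it draws a fresh fair bit $\epsilon'$, moves to $(\epsilon',0)$,
and emits $(X,Y,Z)=(\epsilon',\epsilon,1)$. This source is irreducible.

Call the times with $Z_n=1$ cues. At each cue, $Y_n$ equals the bit $\epsilon$ emitted
by $\Xp$ at the previous cue. The gap between the two cues is $m+\epsilon$ times an
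independent geometric variable. A gap shorter than $m(m+1)$ is divisible by only one
of $m$ and $m+1$, so it determines $\epsilon$.

Let $k<m(m+1)=(s^2-1)/4$. If $Z_0=0$, then $Y_0=0$. If $Z_0=1$ and $Z_{-k}^{-1}$
contains a cue, then $Z_{-k}^0$ determines $Y_0$. If $Z_0=1$ and $Z_{-k}^{-1}$ contains
no cue, then $X_{-k}^{-1}$ is identically zero and $X_0$ is a fresh bit. In each case
$X_{-k}^0$ gives no further information about $Y_0$, so $I_k=0$.

On the other hand, $Y_0$ is a function of $(V_{-\infty}^{-1},Z_0)$, so the second
entropy in~(\ref{eq:rate}) is zero. With positive probability there is a cue at time
$0$ following a gap of exactly $m(m+1)$. On this event, both values of $Y_0$ have
positive probability given $(W_{-\infty}^{-1},Z_0)$. So the first entropy is
positive, and $I_\infty>0$.
\qed

\end{document}
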